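# Adversarial Perturbations Align with Faint Backdoor Triggers in ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial examples of a backdoored network often resemble its triggered images. Niu et al. supported this observation with a theorem for logistic regression. It bounds the absolute cosine between the adversarial perturbation and the trigger from below by a quantity that is always less than 0.383. We prove that this cosine tends to **1** as the trigger becomes faint, for ReLU networks of **any depth and width**. The result holds uniformly over **all** low-loss stationary points of training with weight decay, and over all KKT points of the max-margin problem. It requires a trigger that is orthogonal to the clean data and is needed to fit the poisoned labels. It applies to inputs on which the backdoor works, at all budgets up to the trigger's length except a set that contributes a vanishing share of the attack's gain. We also give explicit bounds for logistic regression and for deep networks of nearly maximal margin. For the latter, we prove that untargeted adversarial examples receive the target label and have nearly the same features as the triggered image.

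**Index Terms:** Adversarial attack, backdoor attack, implicit bias.

## 1 Introduction

A neural network can be attacked while it is trained or after it is deployed. A backdoor attack alters some training images so that a trigger $P$ later forces a chosen target label. An adversarial attack leaves training alone and searches for a small perturbation $r$ of a test image that raises the loss.

Mu et al. [1] and Niu et al. [2] observed that the two attacks are linked. On an infected deep network, untargeted adversarial examples tend to receive the target label, and their features resemble those of triggered images. The defenses in [1], [2] are built on this link. Their theorem concerns $K$-class logistic regression, with clean data in a subspace and $\ell$ randomly poisoned images. Under side conditions on the margin $\tau$ and the attack budget, it states that the projection $r_\perp$ of $r$ on $P$ satisfies

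$$
\frac{|r_\perp|}{|r|}\ge \frac{(\sqrt2-1)\ell|P|^2}{\sqrt{(\sqrt2-1)^2\ell^2|P|^4+\big(\ell|P|^2+\sqrt2K/(e^\tau+K)\big)^2}} .\tag{1}
$$

The right side is less than $\sin(\pi/8)<0.383$ for all parameter values. Thus (1) allows more than 85% of $|r|^2$ to be orthogonal to the trigger. It also leaves out hidden layers, features and predicted labels, which are what the experiments measure.

This paper makes three contributions.

1. For faint triggers, we raise the constant to the optimal value 1 and extend the result to ReLU networks of any depth (Theorem 1). The network need not be a global or even a local minimizer. Image-dependent triggers and all-to-all attacks are included.
2. For logistic regression, we prove the explicit bound $|r_\perp|^2/|r|^2\ge1-36|P|^2/\sigma^2$ at all budgets of at least $2|P|$, where $\sigma$ measures the spread of the classes (Theorem 2). For two classes we obtain the sharp constant.
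3. For deep networks of nearly maximal margin, we prove explicit, width-independent guarantees on the direction, label and features of adversarial examples (Theorem 3).

Our hypotheses replace the side conditions of [2], and we do not claim that those conditions imply ours. Section 4.3 shows that some restriction on the trigger's length is necessary.

## 2 Related Work

### 2.1 Backdoor Attack and Defense

Trigger-based poisoning goes back to BadNets [3]. Its success has been analyzed through excess capacity [4], for two-layer convolutional networks [5], and for triggers in directions unused by clean data [6]. Recent work treats generalized linear models [7] and a quadratic neuron [8] on Gaussian mixtures. In particular, [7] shows that the weight on the trigger decays when the trigger is very strong. These results concern clean accuracy and attack success, whereas we study the direction of the optimal adversarial perturbation. Defenses that use adversarial examples include [1], [2], [9].

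### 2.2 Adversarial Attack and Implicit Bias

Gradient flow on homogeneous networks leads to KKT points of a max-margin problem [10], [11]. For two-layer networks on nearly orthogonal or clustered data, all such points are non-robust [12], [13]. Melamed et al. [14] find adversarial directions orthogonal to a data subspace in two-layer networks trained without poisoning.

We borrow three ideas. The smoothed margin and inequality (5) below are due to Lyu and Li [10]. Differentiating along a definable curve of critical points is the standard route to Sard-type theorems in tame optimization; see [15]. The use of a small competing network to force low rank, as in Theorem 3, follows Timor et al. [16].

### 2.3 Connections between Adversarial and Backdoor Attacks

Shan et al. [17] plant trapdoors to attract and detect adversarial examples. Karayalcin et al. [18] study the connection experimentally in vision transformers. Abad et al. [19] report experiments in which untargeted attacks do not favor the target class, so the connection cannot be unconditional. The closest result to ours is (1), and we know of no later improvement of it.

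## 3 The Connection in Networks of Any Depth

We first fix the model. We then describe the first layer of an infected network and derive the main theorem from it.

### 3.1 Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. A network of depth $D\ge1$ is given by

$$h_0(x)=x,\qquad h_j=\mathrm{ReLU}(W_jh_{j-1}+b_j)\ \ (j<D),\qquad f=h_D=W_Dh_{D-1}+b_D\in\mathbb R^K .$$

The biases are either all absent, or all trained without penalty. The case $D=1$ is logistic regression. We write $\theta$ for the parameter vector, $\theta_W$ for $\theta$ with its biases set to zero, and $M=\prod_j|W_j|$. The *margin* of $(x,y)$ is $\min_{k\ne y}(f_y(x)-f_k(x))$, and $L(x,y)$ is the cross-entropy loss.

#### 3.1.1 Backdoor Attack

The original images $x_1,\dots,x_n$ lie in an $m$-dimensional subspace $\mathcal S\subset\mathbb R^d$. The triggers lie in a subspace $\mathcal T\perp\mathcal S$, with orthogonal projection $\Pi$. At *strength* $p>0$ the training set is

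$$(x_i+pv_i,\ y_i)_{i\le n},\qquad v_i\in\mathcal T,\quad |v_i|\le1,$$

where $y_i$ is the label after poisoning. The patterns $v_i$ and the labels are arbitrary. We put $r_\perp=\Pi r$ and $r_\parallel=r-r_\perp$.

In a *patch attack*, $\mathcal T$ is spanned by a unit vector $u$ and $P=pu$. Poisoned images have $v_i=u$ and the target label $t$. All other images have $v_i=0$ and their true labels.

**Assumption N (the trigger is needed).** No network of the given architecture gives positive margin to all the untriggered pairs $(x_i,y_i)$.

This holds, for every architecture, if a single relabeled image also occurs with its true label. Corollary 1 shows that it also holds with high probability when enough images are poisoned at random.

#### 3.1.2 Infected Models

Let $L_i(\theta)=L(x_i+pv_i,y_i)$, and let $q_{ik}(\theta)=(f_{y_i}-f_k)(x_i+pv_i)$ for $k\ne y_i$. Let $\partial$ be the Clarke subdifferential, that is, the convex hull of limits of nearby gradients. We call $\theta$ an *infected model with margin $\tau>0$* if one of the following holds.

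- **(a) Weight decay.** For some $\lambda>0$ we have $0\in\sum_i\partial L_i(\theta)+\lambda\theta_W$, and $\sum_iL_i(\theta)=\log(1+e^{-\tau})$.
- **(b) KKT point.** All $q_{ik}(\theta)\ge\tau$, and $\theta_W\in\sum_{i,k}\mu_{ik}\partial q_{ik}(\theta)$ for some $\mu_{ik}\ge0$ that vanish unless $q_{ik}(\theta)=\tau$.

In both cases every training pair has margin at least $\tau$. Type (a) contains every stationary point with total loss below $\log2$, for every $\lambda$. For bias-free networks, type (b) contains a rescaling of every limit direction of unregularized gradient flow that reaches total loss below $\log 2$ [10].

#### 3.1.3 Untargeted Adversarial Attack

For a labeled input $(x,y)$, let

$$\Phi(\epsilon)=\max_{|r|\le\epsilon}L(x+r,y).$$

Any maximizer is an *adversarial perturbation with budget $\epsilon$*. The function $\Phi$ is nondecreasing and Lipschitz. For a set $E$ of budgets, $\int_E\Phi'$ is the part of the attack's gain obtained on $E$.

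### 3.2 The First Layer Collapses onto the Trigger

Let $\eta=|W_1(I-\Pi)|/|W_1|$ be the relative size of the first layer outside the trigger space.

**Proposition 1.** *Fix $\tau_0>0$, an architecture, and data $(x_i,v_i,y_i)$ satisfying Assumption N. There is a function $\omega$ with $\omega(p)=o(|\log p|^{-1/2})$ as $p\to0$ such that every infected model at strength $p$ with margin $\tau\ge\tau_0$ satisfies*

$$\eta\ \le\ \sqrt2\,\frac{pM}{\tau}\,\eta\ \le\ \omega(p).\tag{2}$$

*For models of type (b), one can take $\omega(p)=O(p^{c_0})$ for some $c_0>0$.*

The proof rests on an identity. Along any smooth family of KKT points with fixed margin, $1-\eta^2=-d\log M/d\log p$. Assumption N forces $M$ to grow at least like $1/p$, so $\eta$ cannot stay away from zero. O-minimality lets us pass from smooth families to all infected models. Appendix A gives the details.

### 3.3 Theoretical Analysis of Adversarial Examples

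**Theorem 1.** *In the setting of Proposition 1, take any infected model at strength $p$ with margin $\tau\ge\tau_0$. Take any labeled input $(x,y)$ and any $P\in\mathcal T$ with $|P|\le p$ such that*

$$G=L(x+P,y)-L(x,y)>0 .$$

*Put $\delta=\omega(p)\,\tau/G$ and suppose $\delta<1$.*

*(i) There is a set $E\subset(0,p]$ with $\int_E\Phi'\le\sqrt\delta\,(\Phi(p)-\Phi(0))$ such that every adversarial perturbation with budget in $(0,p]\setminus E$ satisfies*

$$\frac{|r_\perp|}{|r|}\ge\sqrt{1-\delta}.$$

*(ii) If $D=1$, every adversarial perturbation with any budget $\epsilon\ge p$ satisfies $|r_\perp|/|r|\ge\sqrt{1-\delta^2}$.*

*(iii) For every $r\in\mathbb R^d$ and every layer $1\le j\le D$,*

$$|h_j(x+r)-h_j(x+r_\perp)|\le\delta\,\frac{|r|}{p}\,|h_j(x+P)-h_j(x)| .$$

Suppose the backdoor works at $x$, in the sense that $G$ is at least a fixed fraction of $\tau$. Then $\delta\to0$ as $p\to0$, uniformly over infected models and weight-decay parameters. Parts (i) and (ii) therefore replace the ceiling 0.383 of (1) by 1. For a patch attack, part (iii) says that an adversarial example with budget $O(p)$ has, in every layer, nearly the features of $x$ plus a multiple of the trigger.

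Both Assumption N and the lower bound on $G$ follow from the random poisoning scheme of [2]. Fix $k\ne t$. Let $\mathcal H$ be the family of sets $\{x:(f_t-f_k)(x+P)<a\}$, with $\theta$, $P\in\mathbb R^d$ and $a\in\mathbb R$ arbitrary. This family is semialgebraic, so its VC dimension $\nu$ is finite.

**Corollary 1.** *Let a patch attack poison $\ell\le n_k/2$ images, chosen uniformly without replacement from a class $C_k$ of size $n_k$. Let $0<\gamma\le1/2$. With probability at least $1-(n_k+1)^\nu e^{-\gamma\ell}$, Assumption N and the following statement both hold. For every $p$ and every infected model with $\tau\ge2\log K$, all but at most $\gamma n_k$ of the unpoisoned images of $C_k$ have $G\ge\tau/2$.*

For these images, $\delta\le2\omega(p)$ in Theorem 1, with $\tau_0=2\log K$. Both results are proved in Appendix B.

## 4 Explicit Bounds

The function $\omega$ depends on the data and the architecture, and our proof does not compute it. We now give explicit bounds for patch attacks in two settings.

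### 4.1 Logistic Regression

Let $\sigma>0$ be such that, for each $k\ne t$ and each unit vector $v\in\mathcal S$, the slab $\{x:0<v\cdot x<\sigma\}$ contains at most half of $C_k$. By compactness, such a $\sigma$ exists if no proper subspace of $\mathcal S$ contains more than half of a class.

**Theorem 2.** *Let $D=1$, without bias. Poison $\ell$ uniformly chosen images from each class $C_k$, $k\neq t$, where $\ell\le n_k/4$. With probability at least $1-K(n+1)^{m+1}e^{-\ell/4}$, the following hold for every $p>0$ and every infected model.*

*(i) Suppose the model gives a label $y\ne t$ probability at least $1/2$ at $x$, and classifies $x+P$ as $t$. Then every adversarial perturbation with budget $\epsilon>p$ satisfies*

$$\frac{|r_\perp|^2}{|r|^2}\ge1-\Big(\frac{3p}{\sigma}\cdot\frac{\epsilon}{\epsilon-p}\Big)^2 .$$

*(ii) If $K=2$, then $|r_\parallel|\le(p/\sigma)|r_\perp|$ for every input and every budget. The factor $p/\sigma$ cannot be replaced by a smaller constant multiple of it.*

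For $\epsilon\ge2p$, part (i) exceeds every value of (1) once $p\le\sigma/7$. It gives a cosine above 0.99 once $p\le\sigma/50$. The bound does not involve $K$, $\tau$ or $\lambda$. The proof is in Appendix C.

### 4.2 Deep Networks of Nearly Maximal Margin

Call $x$ a *$\tau$-backdoored point of class $y\ne t$* if both $(x,y)$ and $(x+P,t)$ have margin at least $\tau$. Put $c=2\sqrt{1-1/K}$, and let $h=h_{D-1}$ be the last hidden layer. A *max-margin network* is a global minimizer of $|\theta_W|$ subject to all $q_{ik}\ge\tau$.

**Theorem 3.** *Let $D\ge2$ and $\tau\ge\log K$. Consider any network that has a $\tau$-backdoored point of every class other than $t$. Then $pM\ge c\tau$. Define $s\ge0$ and $\xi$ by*

$$s^2=1-\Big(\frac{c\tau}{pM}\Big)^2,\qquad \xi=Ks^2+\frac{K-2}{\tau(e^\tau-K+2)} .$$

*Let $x$ be any $\tau$-backdoored point, and let $r$ be any adversarial perturbation of it with budget $\epsilon$.*

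*(i) If $\epsilon\ge p$ and $3s\epsilon\le p$, then $x+r$ is classified as the target label.*

*(ii) If $\epsilon=p$, $s\le1/3$ and $\xi<1$, then*

$$\frac{|r_\perp|}{|r|}\ge1-\xi,\qquad |h(x+r)-h(x+P)|\le2\sqrt{\frac{\xi}{1-\xi}}\;|h(x+P)-h(x)| .$$

*(iii) Suppose that, for each class other than $t$, the training set contains a poisoned image together with its clean copy. Suppose also that some network with one neuron fewer in each hidden layer, and with norm product $M_0$, maps each $x_i$ to the one-hot vector of its true class. Then every max-margin network satisfies the hypothesis of the theorem, with*

$$s^2\le D\,(pM_0/c)^{2/D}.$$

Parts (i) and (ii) establish, in this model, both experimental observations of [2]. The untargeted attack selects the target label, and it reproduces the features of the triggered image. The proof is in Appendix D.

### 4.3 The Role of Each Restriction

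**Proposition 2.**

*(i) There is a fixed patch attack on unit-norm images, satisfying Assumption N, whose max-margin linear model has $|r_\perp|/|r|=2/\sqrt{4+p^2}$.*

*(ii) If Assumption N fails and at least two labels occur, then max-margin networks of any depth satisfy $\eta\ge1-O(p)$.*

*(iii) For $D=2$, the set $E$ in Theorem 1(i) cannot always be taken empty.*

By (i), alignment can disappear for strong triggers. By (ii) and Proposition 1, max-margin networks obey a zero–one law as $p\to0$. The trigger's share $1-\eta^2$ of the first layer tends to 1 if Assumption N holds, and to 0 otherwise. The proof is in Appendix E.

## 5 Conclusion

When a faint trigger orthogonal to the data is needed to fit the labels, it dominates the first layer at every low-loss stationary point of training. Adversarial perturbations then align with it, at any depth. Two questions remain open. One is an explicit form of $\omega$ that covers all stationary points of deep networks. The other is the extension to triggers with a component in the data subspace.

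## Appendix A: Proof of Proposition 1

Since ReLU is 1-Lipschitz,

$$|h_j(x+r)-h_j(x)|\le|W_1r|\prod_{1<i\le j}|W_i| .\tag{3}$$

The loss and each difference of two logits are $\sqrt2$-Lipschitz functions of $f$.

Below, *definable* means first-order definable in the real field with exponentiation. We use three known facts.

- **(F1)** This structure is o-minimal [20]. Hence every definable real function on an interval $(0,a)$ is $C^1$ and monotone on some $(0,p_1]$, and every definable family of nonempty sets has a definable selection [21].
- **(F2)** If $F$ is locally Lipschitz and definable, and $z$ is a $C^1$ curve, then for almost every $p$ we have $(F\circ z)'(p)=\langle g,z'(p)\rangle$ for all $g\in\partial F(z(p))$ [22, Theorem 5.8].
- **(F3)** A semialgebraic function that tends to 0 as $p\downarrow0$ is $O(p^{c_0})$ for some $c_0>0$ [21].

**Lemma 1.** *Under Assumption N, every infected model has $R:=pM/\tau\ge1/\sqrt2$, and all its layers have the same norm $\rho>0$. Writing $\pi_{ik}$ for the softmax probabilities on the $i$-th training input, we have*

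$$\lambda\rho^2=\sum_{i}\sum_{k\ne y_i}\pi_{ik}q_{ik}\quad\text{in type (a)},\qquad \rho^2=\tau\sum_{i,k}\mu_{ik}\quad\text{in type (b)}.\tag{4}$$

*Proof.* By Assumption N, some difference $f_{y_i}-f_k$ is at most 0 at $x_i$. It is at least $\tau$ at $x_i+pv_i$. So (3) gives $\tau\le\sqrt2Mp$.

Multiplying $W_j,b_j,\dots,b_D$ by a positive number multiplies $f$ by that number. Let $X_j$ be $\theta$ with all other entries set to zero. At points of differentiability,

$$\langle\nabla q_{ik},X_j\rangle=q_{ik},\qquad\langle\nabla L_i,X_j\rangle=-\sum_{k\ne y_i}\pi_{ik}q_{ik}.$$

These identities pass to limits and convex combinations, so they hold for all Clarke subgradients. Pairing the stationarity condition with $X_j$ gives (4) with $|W_j|^2$ in place of $\rho^2$. The right sides do not depend on $j$. ∎

**Lemma 2.** *Under Assumption N, let $p\mapsto(\theta(p),\tau(p))$ be a $C^1$ curve of infected models of one type, where $\theta(p)$ has strength $p$ and margin $\tau(p)$. For almost every $p$ there is $\kappa\in(0,1]$ such that*

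$$(\log M)'+\frac{1-\eta^2}{p}=\kappa\,(\log\tau)' .$$

*Proof.* Let $A_p$ be the linear map on parameters that replaces $W_1$ by $W_1(I-\Pi+p\Pi)$. It is self-adjoint and invertible. Since $\Pi x_i=0$ and $\Pi v_i=v_i$,

$$f(x_i+pv_i;\theta)=f(x_i+v_i;A_p\theta).$$

Let $F_p$ be any one of the functions $L_i,q_{ik}$ at strength $p$. Then $F_p=F_1\circ A_p$, and so $\partial F_p(\theta)=A_p\,\partial F_1(A_p\theta)$.

Let $Z$ be the parameter vector with first-layer weights $W_1\Pi$ and all other entries zero. Then $A_p^{-1}(A_p\theta)'=\theta'+Z/p$. Apply (F2) to $F_1$ and the curve $A_p\theta(p)$. For almost every $p$,

$$\frac{d}{dp}F_p(\theta(p))=\langle g,\theta'+Z/p\rangle\qquad\text{for all }g\in\partial F_p(\theta(p)).$$

Fix a $p$ at which this holds for all the finitely many functions. Let $J=(\log M)'+(1-\eta^2)/p$. By Lemma 1,

$$\langle\theta_W,\theta'+Z/p\rangle=D\rho\rho'+|W_1\Pi|^2/p=\rho^2J .$$

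*Type (b).* Each $q_{ik}-\tau$ is nonnegative along the curve. If $\mu_{ik}>0$, it vanishes at $p$, so its derivative vanishes there too. Hence $\rho^2J=\sum\mu_{ik}\tau'=\rho^2\tau'/\tau$ by (4). This is the claim with $\kappa=1$.

*Type (a).* Differentiating $\sum_iL_i=\log(1+e^{-\tau})$ and using stationarity gives $\lambda\rho^2J=\tau'/(1+e^\tau)$. By (4), the bound $q_{ik}\ge\tau$, and the subadditivity of $z\mapsto1-e^{-z}$,

$$\lambda\rho^2\ge\tau\sum_i(1-e^{-L_i})\ge\tau\big(1-e^{-\sum_iL_i}\big)=\frac{\tau}{1+e^\tau}.\tag{5}$$

The claim follows with $\kappa=\tau/\big((1+e^\tau)\lambda\rho^2\big)$. ∎

*Proof of Proposition 1.* The first inequality in (2) follows from Lemma 1. For the second, we treat each type separately and then take the larger of the two functions.

Let $\mathcal Z$ be the set of triples $(p,\theta,\tau)$ such that $\tau\ge\tau_0$ and $\theta$ is an infected model of the given type, with strength $p$ and margin $\tau$. Gradients, limits and convex hulls in a fixed dimension have first-order descriptions. So $\mathcal Z$ is definable, and in type (b) it is semialgebraic.

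Let $\omega(p)\in[0,\infty]$ be the supremum of $\sqrt2R\eta$ over the fiber of $\mathcal Z$ at $p$, with value 0 for an empty fiber. The function $\bar\omega=\min(\omega,1)$ is definable. If it vanishes near 0, we are done. Otherwise, by (F1), it is positive on some $(0,p_1]$, and there is a definable curve $(p,\theta(p),\tau(p))\in\mathcal Z$ along which

$$\sqrt2R\eta\ge\bar\omega/2.\tag{6}$$

After decreasing $p_1$, the curve is $C^1$, and both $\tau$ and $\eta$ are monotone. Lemma 2 gives, almost everywhere,

$$(\log R)'=\frac{\eta^2}{p}-(1-\kappa)(\log\tau)'\ \ge\ \frac{\eta^2}{p}-\max\{(\log\tau)',0\}.$$

Since $\tau$ is monotone and at least $\tau_0$, the integral of the maximum over $[p,p_1]$ is at most $\log(\tau(p_1)/\tau_0)$. Therefore

$$\log R(p)+\int_p^{p_1}\frac{\eta(z)^2}{z}\,dz\ \le\ \log R(p_1)+\log\frac{\tau(p_1)}{\tau_0}.$$

The right side does not depend on $p$, and $R\ge1/\sqrt2$. So $R$ is bounded along the curve, and $\int_0^{p_1}\eta(z)^2\,dz/z<\infty$.

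The monotone function $\eta$ must then tend to 0 at 0, so it is nondecreasing. Consequently

$$\tfrac12\,\eta(p)^2\,|\log p|\le\int_p^{\sqrt p}\frac{\eta(z)^2}{z}\,dz\longrightarrow0 .$$

By (6), $\bar\omega(p)=o(|\log p|^{-1/2})$, and thus $\omega=\bar\omega$ for small $p$. In type (b), $\bar\omega$ is semialgebraic, so (F3) gives the polynomial rate. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Lemma 3.** *Suppose $L(\cdot,y)$ is $\Lambda$-Lipschitz in directions orthogonal to $\mathcal T$, and $\Phi$ has a left derivative $\Phi'_-(\epsilon)>0$. Then every adversarial perturbation with budget $\epsilon$ satisfies $|r|=\epsilon$ and $|r_\parallel|/|r|\le\Lambda/\Phi'_-(\epsilon)$.*

*Proof.* If $|r|<\epsilon$, then $\Phi$ is constant on $[|r|,\epsilon]$, which is impossible. We may assume $r_\parallel\ne0$. For small $z>0$, the vector $r-zr_\parallel$ has norm $\epsilon_z=\epsilon-z|r_\parallel|^2/\epsilon+O(z^2)$. Also,

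$$\Phi(\epsilon)-\Phi(\epsilon_z)\le L(x+r,y)-L(x+r-zr_\parallel,y)\le\Lambda z|r_\parallel| .$$

Dividing by $z$ and letting $z\to0$ gives $\Phi'_-(\epsilon)|r_\parallel|^2/\epsilon\le\Lambda|r_\parallel|$. ∎

*Proof of Theorem 1.* By (3) and (2), Lemma 3 applies with

$$\Lambda=\sqrt2M\eta\le\delta G/p .$$

Since $|P|\le p$, we also have $\Phi(p)-\Phi(0)\ge G$.

(i) Let $E$ consist of the budgets in $(0,p]$ at which $\Phi'$ does not exist or is at most $\sqrt\delta\,G/p$. Then $\int_E\Phi'\le\sqrt\delta\,G$. Outside $E$, Lemma 3 gives $|r_\parallel|/|r|\le\sqrt\delta$.

(ii) For $D=1$, the function $\Phi(\epsilon)=\max_{|v|\le1}L(x+\epsilon v,y)$ is convex. Hence $\Phi'_-(\epsilon)\ge G/p$ for all $\epsilon\ge p$. Lemma 3 gives $|r_\parallel|/|r|\le\delta$.

(iii) By (3), the left side is at most $\eta\rho^j|r|$. The layers above $j$ form a $\rho^{D-j}$-Lipschitz map, so $G\le\sqrt2\rho^{D-j}|h_j(x+P)-h_j(x)|$. Multiply these two inequalities and use $\sqrt2\rho^D\eta\le\delta G/p$. ∎

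We next recall the standard $\varepsilon$-net estimate. By the Sauer–Shelah lemma, a family of VC dimension at most $\nu$ cuts out at most $(n_k+1)^\nu$ subsets of $C_k$. A fixed subset of size at least $\gamma n_k$ avoids the random sample with probability at most $e^{-\gamma\ell}$. So, with probability at least $1-(n_k+1)^\nu e^{-\gamma\ell}$:

> $(*)$ Every set in the family that contains no sampled image contains fewer than $\gamma n_k$ images of $C_k$.

*Proof of Corollary 1.* Assume $(*)$ for $\mathcal H$. If Assumption N failed, some set $\{f_t-f_k<0\}$ would contain all $n_k-\ell\ge\gamma n_k$ unpoisoned images of $C_k$ and no sampled image. This contradicts $(*)$.

For an infected model, the set $\{x:(f_t-f_k)(x+P)<\tau\}$ contains no sampled image. It therefore contains fewer than $\gamma n_k$ images of $C_k$. An unpoisoned image of $C_k$ outside this set has $L(x+P,k)\ge\tau$ and $L(x,k)\le\log K$. Hence $G\ge\tau/2$. ∎

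## Appendix C: Proof of Theorem 2

Affine halfspaces of $\mathcal S$ have VC dimension $m+1$. With the stated probability, $(*)$ holds for them with $\gamma=1/4$ in every class $C_k$, $k\neq t$. We work on this event.

**The weights.** Let $e_k$ be the standard basis vectors of $\mathbb R^K$. For both types of infected model,

$$W=\sum_i\sum_{k\ne y_i}\mu_{ik}(e_{y_i}-e_k)(x_i+pv_i)^\top,\qquad\mu_{ik}\ge0,$$

where $\mu_{ik}=\pi_{ik}/\lambda$ in type (a). So the rows $w_k$ lie in $\mathcal S\oplus\mathcal T$. The numbers $a_k=w_k\cdot u$ sum to zero, and $a_k\le0$ for $k\ne t$. Write

$$w_k-w_t=c_k-\beta_ku,\qquad c_k\in\mathcal S,\quad\beta_k=a_t-a_k\ge0 .$$

For distinct $k,y\ne t$,

$$\beta_k+\beta_y=2a_t+|a_k|+|a_y|\le3a_t\le3\beta_y.\tag{7}$$

Fix $k\ne t$. Unpoisoned images of $C_k$ have $c_k\cdot x>0$, so $c_k\ne0$. Put $v=c_k/|c_k|$. At most $n_k/4$ images of $C_k$ have $v\cdot x\le0$, and at most $n_k/2$ lie in the slab. Thus at least $n_k/4$ have $v\cdot x\ge\sigma$, and by $(*)$ one of them is poisoned. Its triggered version is classified as $t$, so $c_k\cdot x<p\beta_k$. This proves

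$$0<|c_k|\le p\beta_k/\sigma.\tag{8}$$

**Part (i).** Let $\psi=\log\sum_{k\ne y}e^{f_k-f_y}$. This function is convex, and $L=\log(1+e^\psi)$, so $r$ maximizes $\psi(x+\cdot)$ on the ball. The hypotheses give $\psi(x)\le0$ and

$$\psi(x+r)\ge\psi(x+\epsilon u)\ge(f_t-f_y)(x+\epsilon u)\ge(\epsilon-p)\beta_y>0 .$$

Let $g=\nabla\psi(x+r)$. Convexity gives $\epsilon|g|\ge g\cdot r\ge(\epsilon-p)\beta_y$. In particular $g\ne0$, and first-order optimality gives $r=\epsilon g/|g|$.

The vector $g_\parallel$ is a convex combination of the vectors $c_k-c_y$, $k\neq y$, where $c_t=0$. By (7) and (8), $|g_\parallel|\le3p\beta_y/\sigma$. Dividing by the lower bound on $|g|$ proves (i).

**Part (ii).** For $K=2$, the perturbation is a multiple of $w_k-w_t$, so (8) gives the bound.

For sharpness, let $\mathcal S$ be spanned by a unit vector $z$, and let $0<\iota\le1$. Place the target class at $-z$. Place half of the other class at $z$ and half at $\iota z$. Then $\sigma=1$ is admissible.

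An image at $\iota z$ always remains unpoisoned. With probability at least $1-2^{-\ell}$, an image at $z$ is poisoned. For $w_k-w_t=az-\beta u$ and $\tau=1$, the margin constraints then reduce to $a\ge1/\iota$ and $p\beta\ge1+a$. The minimum-norm solution makes both tight, so

$$|r_\parallel|/|r_\perp|=a/\beta=p/(1+\iota).\tag{9}$$

Letting $\iota\to0$ proves sharpness. ∎

## Appendix D: Proof of Theorem 3

**The first and last layers.** Put

$$U=\frac{W_1}{|W_1|},\quad V=\frac{W_D}{|W_D|},\quad \alpha=|Uu|^2\le1,\quad a_k=|V^\top(e_t-e_k)|^2,$$

and let $Q=(c\tau/(pM))^2$ and $\chi=K/(K-1)=4/c^2$.

At a $\tau$-backdoored point of class $k$, the trigger raises $f_t-f_k$ by at least $2\tau$. By (3), $2\tau\le pM\sqrt{\alpha a_k}$. That is,

$$\alpha a_k\ge\chi Q\qquad(k\ne t).\tag{10}$$

The matrix $\sum_{k\ne t}(e_t-e_k)(e_t-e_k)^\top$ is the Laplacian of a star. It has eigenvalue $K$ on the unit vector $\bar e\propto e_t-\mathbf 1/K$, and eigenvalues at most 1 on $\bar e^\perp$. With $\beta=1-|V^\top\bar e|^2$, this gives $\sum_{k\ne t}a_k\le K-(K-1)\beta$. Summing (10) yields

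$$KQ\le\alpha\big(K-(K-1)\beta\big).$$

Hence $Q\le1$, which is the first claim. With $Q=1-s^2$ we also obtain

$$\alpha\ge1-s^2,\qquad\beta\le\chi s^2,\qquad a_y\le K-(K-2)\chi Q=\chi\big(1+(K-2)s^2\big),\tag{11}$$

where $y$ is the class of $x$.

**Part (i).** The hypotheses imply $s\le1/3$. Let $g_k(r)=(f_k-f_y)(x+r)$. For $k\ne t,y$, the vector $e_k-e_y$ is orthogonal to $\bar e$, so $|V^\top(e_k-e_y)|^2\le2\beta$. Therefore

$$g_k(r)\le-\tau+M\epsilon s\sqrt{2\chi}=-\tau+\frac{2\sqrt2\,\tau}{\sqrt{1-s^2}}\cdot\frac{s\epsilon}{p}\le0 .$$

Since $P$ is a feasible perturbation, $\sum_{k\ne y}e^{g_k(r)}\ge e^{g_t(P)}\ge e^\tau$. It follows that

$$g_t(r)\ge\log(e^\tau-K+2)>0.\tag{12}$$

So $f_t$ is strictly the largest logit at $x+r$.

**Part (ii).** Let $\zeta=(\xi-Ks^2)/2\in[0,1/2)$. By (12) and $\log(1+z)\le z$,

$$g_t(r)-g_t(0)\ge2\tau(1-\zeta).$$

The same inequality holds with $P$ in place of $r$.

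Put $\Delta(r)=h(x+r)-h(x)$ and $B=pM/|W_D|$. Let $w$ be the unit vector along $V^\top(e_t-e_y)$. Then both $w\cdot\Delta(r)$ and $w\cdot\Delta(P)$ are at least $\varphi B$, where $\varphi=2\tau(1-\zeta)/(pM\sqrt{a_y})$. By (11),

$$\varphi^2\ge\frac{(1-s^2)(1-\zeta)^2}{1+(K-2)s^2}\ge1-(K-1)s^2-2\zeta=1-\xi+s^2 .$$

By (3), $|\Delta(r)|\le B|Ur|/p\le B$, and likewise $|\Delta(P)|\le B$. In particular $|U\hat r|\ge\varphi$ for $\hat r=r/|r|$. The largest eigenvalue of $\hat r\hat r^\top+uu^\top$ is $1+|\hat r\cdot u|$, and $|U|=1$. So

$$1+|\hat r\cdot u|\ge|U\hat r|^2+|Uu|^2\ge\varphi^2+1-s^2\ge2-\xi .$$

This is the bound on the direction. For the features, the parallelogram law gives

$$|\Delta(r)-\Delta(P)|^2\le4B^2-4\varphi^2B^2\le4\xi B^2,$$

while $|\Delta(P)|^2\ge\varphi^2B^2\ge(1-\xi)B^2$.

**Part (iii).** The clean copies are $\tau$-backdoored points of every feasible network. Rescaling the layers of a network makes their norms equal without changing $f$ or $M$. By the AM–GM inequality, a max-margin network therefore minimizes $M$ among feasible networks.

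Take the given smaller network, multiply its output by $\tau$, and replace its $W_1$ by $W_1(I-\Pi)$. Use the spare neuron in each hidden layer to add

$$\frac{2\tau}{p}\,\mathrm{ReLU}(u\cdot x)\,(e_t-\mathbf 1/K)$$

to the output. The result has margin at least $\tau$ on every training pair. Its two branches have norm products at most $\tau M_0$ and $c\tau/p$. After each branch is balanced, every layer has squared norm at most $(\tau M_0)^{2/D}+(c\tau/p)^{2/D}$. Hence a max-margin network satisfies

$$1-s^2\ge\big(1+(pM_0/c)^{2/D}\big)^{-D}\ge1-D(pM_0/c)^{2/D}.\qquad∎$$

## Appendix E: Proof of Proposition 2

(i) Take $\iota=1$ in (9). The image $z$ occurs with both labels, so Assumption N holds.

(ii) By scaling, let $\tau=1$. Let $M_*<\infty$ be the infimum of $M$ over networks with margin at least 1 on the untriggered pairs. Replacing $W_1$ by $W_1(I-\Pi)$ makes any such network feasible at every strength. So a max-margin network has $0<M\le M_*$.

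The same replacement in the max-margin network gives norm product $M\eta$. By (3), it gives margin at least $1-\sqrt2M_*p$ on the untriggered pairs. Thus $M\eta\ge M_*(1-\sqrt2M_*p)$ for small $p$, and $\eta\ge1-\sqrt2M_*p$.

(iii) Let $K=2$, and train one hidden neuron, with biases, on $(z,1)$ and $(z+P,2)$. Take $W_1=\rho u^\top$, $b_1=0$, $W_2=\rho(-1,1)^\top/\sqrt2$ and $b_2=(\tau,0)^\top$, where $\sqrt2\rho^2p=2\tau$. Then

$$(f_2-f_1)(x)=(2\tau/p)\,\mathrm{ReLU}(u\cdot x)-\tau .$$

Condition (b) holds with ReLU slope 1 at both training points and both multipliers equal to $1/(\sqrt2p)$.

At $x=z-P/2$ with $y=1$, the gain $G$ is positive and independent of $p$, so $\delta\to0$. However, the loss is constant on the ball of radius $p/2$ around $x$. At budgets up to $p/2$, every feasible $r$ is therefore a maximizer, including those orthogonal to $P$. ∎

## References

[1] B. Mu, Z. Niu, L. Wang, X. Wang, Q. Miao, R. Jin, G. Hua. Progressive backdoor erasing via connecting backdoor and adversarial attacks. CVPR, 2023.

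[2] Z. Niu, Y. Sun, Q. Miao, R. Jin, G. Hua. Towards unified robustness against both backdoor and adversarial attacks. arXiv:2405.17929, 2024.

[3] T. Gu, B. Dolan-Gavitt, S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

[4] N. S. Manoj, A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.

[5] B. Li, W. Liu. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. ICML, 2024.

[6] Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600, 2025.

[7] D. Flynn, H. Y. Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

[8] I. Seddik, M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

[9] S. Wei, M. Zhang, H. Zha, B. Wu. Shared adversarial unlearning: Backdoor mitigation by unlearning shared adversarial examples. NeurIPS, 2023.

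[10] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[11] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

[12] G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. arXiv:2202.04347, 2022.

[13] S. Frei, G. Vardi, P. L. Bartlett, N. Srebro. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. arXiv:2303.01456, 2023.

[14] O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783, 2023.

[15] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 2007.

[16] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.

[17] S. Shan, E. Wenger, B. Wang, B. Li, H. Zheng, B. Y. Zhao. Gotta catch 'em all: Using honeypots to catch adversarial attacks on neural networks. CCS, 2020.

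[18] S. Karayalcin, M. Krcek, P.-Y. Chen, S. Picek. Backdoor directions in vision transformers. arXiv:2603.10806, 2026.

[19] G. Abad, E. Franch, S. Koffas, S. Picek. Removing the trigger, not the backdoor: Alternative triggers and latent backdoors. arXiv:2603.09772, 2026.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.

[21] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

[22] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20, 2020.
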